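# A SHORT PROOF OF THE LIMIT THEOREM FOR THE MODE OF AN EMPIRICAL HISTOGRAM

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be the sum of $n$ independent, identically distributed, integer-valued variables with span 1 and finite fourth moment. Tabulate $k$ independent copies of $S_n$, where $\sqrt n(\log n)^3\ll k\ll n^{5/2}$. Diaconis and Freedman proved that, with probability tending to one, a single value is the most frequent. In the limit, this value is normal, its frequency is double-exponential, and the two are independent. This note gives a short proof from Stirling's formula and the classical Edgeworth expansion. Only a lower bound is needed, on the chance that a given value wins with a given frequency. For the same range of $k$, the proof also works with just a finite variance, provided the centering is taken from the peak of the exact distribution of $S_n$.

## 1. Introduction

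The tallest bar of an empirical histogram is the winner of a contest between many bars of nearly equal expected height. For histograms of sums, Diaconis and Freedman [2] found the limiting joint law of the position and height of the winner. Their proof rests on a general theorem about scaled multinomial variables, which is the subject of a thirty-page paper by Freedman [4]. The purpose of this note is to prove their result directly. There are three steps:

- estimate the chance that bar $j$ has height exactly $r$;
- bound from below the conditional chance that all the other bars are shorter;
- observe that these lower bounds have total mass one in the limit, so they are sharp.

To state the result, let $X_1,X_2,\dots$ be independent, identically distributed and integer-valued, with mean $\mu$ and variance $\sigma^2$. The assumptions on their law are

$$\text{g.c.d.}\,\{i-j:\ P(X_1=i)>0,\ P(X_1=j)>0\}=1, \tag{1.1}$$

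$$E\{X_1^4\}<\infty. \tag{1.2}$$

Write $S_n=X_1+\cdots+X_n$ and $p_j=P\{S_n=j\}$. Among $k$ independent copies of $S_n$, let $N_j$ count those equal to $j$. Put $M_n=\max_jN_j$, and let $L_n$ be the least $j$ with $N_j=M_n$. All limits are taken as $n$ and $k$ go to infinity subject to

$$\frac{k}{\sqrt n(\log n)^3}\to\infty,\qquad \frac{k}{n^{5/2}}\to0. \tag{1.3}$$

The norming constants are those of [2]:

$$\rho=(2\pi)^{-1/8}\sigma^{-5/4},\qquad l=\frac{k}{\sigma\sqrt{2\pi n}},\qquad m=\frac{n^{5/8}}{k^{1/4}}, \tag{1.4}$$

$$\varepsilon_n=m^{-1}(2\log m)^{-1/4},\qquad w_n(x)=\Big(2\log\frac1{\varepsilon_n}-2\log\log\frac1{\varepsilon_n}+x\Big)^{1/2}. \tag{1.5}$$

Let $\Phi$ be the standard normal distribution function.

**THEOREM 1.6** (Diaconis and Freedman). *Under (1.1–3), the probability that $L_n$ is the only index with $N_j=M_n$ tends to one. For all real $x$ and $y$,*

$$P\Big\{\rho\sqrt{2\log\tfrac1{\varepsilon_n}}\;\varepsilon_n(L_n-n\mu)<y,\ \ \frac{M_n-l}{\sqrt l}<w_n(x)\Big\}\longrightarrow\Phi(y)\exp\Big\{-\frac1{2\rho}e^{-x/2}\Big\}.$$

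This is Theorem 1.11 of [2], with the same hypotheses. (In my copy of [2] the last exponent reads $-y/2$, evidently a misprint.) It is proved in §2.

The argument in [2] divides the line into three zones. The inner zone is handled by [4], and the other two are excluded by exponential inequalities. I know of no other proof. The one given here uses no result from [2] or [4]. It has no separate argument for ties, for tightness, or for independence, since all three come from the last step above. Tail probabilities enter once, through a single bound valid for every bar. The only substantial result quoted is the textbook Edgeworth expansion for $p_j$, which is also used in [2] and says nothing about the counts $N_j$.

The individual devices are old. Replacing multinomial counts by Poisson variables is standard in allocation problems [7], as is the use of monotonicity to get back [8, Chapter 5]. For maxima of Poisson variables with a common growing mean, see [1]. For recent work on the fullest of many equally likely boxes, see [5] and [9]. Summing over the winner and the winning score is the usual way to compute the chance of no tie; see [3] for the independent, identically distributed case. The last step is the one-sided form of Scheffé's argument [11]. The contribution here is to arrange these devices so that the joint behavior of the counts has to be estimated in one direction only.

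The fourth moment is used in just one estimate. In §3 it is shown that a finite variance will do, if $n\mu$ and $l$ are replaced by the position and height of the peak of the expected histogram.

## 2. The proof

Think of $k$ balls dropped independently into boxes, box $i$ having probability $p_i$. The largest count will turn out to be about $l+b\sqrt l$. It will fluctuate on the scale $1/d$, and its position on the scale $1/h$, where

$$s=\sigma\sqrt n,\qquad b=w_n(-2\log2\rho),\qquad a=b\sqrt l,\qquad h=\sqrt a/s,\qquad d=b/\sqrt l. \tag{2.1}$$

First, some arithmetic. By (1.3), $m\to\infty$ and $l\gg(\log n)^3$. Also

$$b^2\sim2\log(1/\varepsilon_n)\sim2\log m=O(\log n).$$

Since $l^{1/4}/s=\rho/m$, we have $h=\rho\sqrt b/m$. Therefore

$$h\sim\rho b\varepsilon_n,\qquad e^{-b^2/2}=2\rho\,\varepsilon_n\log(1/\varepsilon_n)\sim bh. \tag{2.2}$$

Since $b^6=o(l)$ and $l/k=O(n^{-1/2})$,

$$a,b\to\infty,\qquad h,d\to0,\qquad a=o(l^{2/3}),\qquad a^2/k=O(n^{-1/2}\log n). \tag{2.3}$$

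For integers $i$ and $r$, the rescaled position and height are

$$y_i=h(i-n\mu),\qquad t_r=d(r-l-a). \tag{2.4}$$

The first lemma contains all that is needed about the $p_i$. It allows the expected counts to be inflated slightly.

**LEMMA 2.5.** *Let $q_i=(1+\eta)kp_i/l$, where $\eta\ge0$ and $a\eta\to0$.*

(a) *If $j$ varies with $n$ so that $y_j\to y$, then $a(1-q_j)\to y^2/2$.*

(b) *For large $n$, $\ q_i\le1+1/a$ for all $i$.*

(c) *If $c\sim a$, then $h\sum_iq_ie^{-c(1-q_i)}\to\sqrt{2\pi}$.*

*Proof.* Put $z=(i-n\mu)/s=y_i/\sqrt a$. Under (1.1–2), the Edgeworth expansion [10, p. 205] gives, uniformly in $i$,

$$kp_i/l=s\sqrt{2\pi}\,p_i=e^{-z^2/2}+\frac{E\{(X_1-\mu)^3\}}{6\sigma^3\sqrt n}(z^3-3z)e^{-z^2/2}+O(1/n).$$

The middle term is $O(\min(|z|,1)/s)$. Let $v_i=\min(|y_i|,\sqrt a)$. After multiplication by $a$, the last two terms are $O(hv_i+h^2)$. So, uniformly in $i$,

$$a(1-kp_i/l)=a\big(1-e^{-y_i^2/(2a)}\big)+o(1+v_i^2). \tag{2.6}$$

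In particular $kp_i/l$ is bounded, so (2.6) also holds with $q_i$ in place of $kp_i/l$. This proves (a).

Next, $1-e^{-z^2/2}\ge\frac13\min(z^2,1)$. So if $c\sim a$ and $n$ is large,

$$c(1-q_i)\ge\tfrac14v_i^2-1\quad\text{for all } i. \tag{2.7}$$

The case $c=a$ gives (b).

In (c), the terms with $|y_i|\le\sqrt a$ add up to the integral of a step function, whose value on $[y_i,y_i+h)$ is $q_ie^{-c(1-q_i)}$. This function tends pointwise to $e^{-y^2/2}$ by (a). It is at most a constant times $e^{-y^2/8}$ by (b) and (2.7). So its integral tends to $\sqrt{2\pi}$. By (2.7), the remaining terms contribute at most

$$e^{1-a/4}\,h\sum_iq_i=e^{1-a/4}(1+\eta)hk/l=O(\sqrt a\,e^{-a/4})\to0.\qquad\square$$

For the next two lemmas, fix real $y$ and $t$, and let the integers $j$ and $r$ vary with $n$ so that

$$y_j\to y,\qquad t_r\to t. \tag{2.8}$$

Then $r-l=\sqrt l\,(b+t_r/b)\sim a$. In particular $r\sim l$, so $1\le r<k$ for large $n$.

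Write $\psi(\nu,\lambda)=e^{-\lambda}\lambda^\nu/\nu!$ for the Poisson probabilities. If $\lambda\to\infty$ and $\nu-\lambda=o(\lambda^{2/3})$, then

$$\psi(\nu,\lambda)\sim(2\pi\lambda)^{-1/2}\exp\Big\{-\frac{(\nu-\lambda)^2}{2\lambda}\Big\}. \tag{2.9}$$

This is Stirling's formula, together with $\nu\log(\nu/\lambda)-\nu+\lambda=(\nu-\lambda)^2/(2\lambda)+O(|\nu-\lambda|^3/\lambda^2)$.

**LEMMA 2.10.** *Under (2.8),*

(a) $\psi(r,l)\sim hd\,(2\pi)^{-1/2}e^{-t}$;

(b) $P\{N_j=r\}\sim hd\,(2\pi)^{-1/2}e^{-t-y^2/2}$.

*Proof.* Suppose $a(1-\lambda/l)$ has a finite limit $u$. Then

$$r-\lambda=\sqrt l\,\Big(b+\frac{t+u+o(1)}b\Big)\sim a=o(l^{2/3}).$$

Also $\lambda/l=1+O(1/a)$ and $b^2/a=d\to0$. So $(r-\lambda)^2/(2\lambda)=b^2/2+t+u+o(1)$. By (2.9) and (2.2),

$$\psi(r,\lambda)\sim(2\pi l)^{-1/2}e^{-b^2/2-t-u}\sim hd\,(2\pi)^{-1/2}e^{-t-u}.$$

For (a), take $\lambda=l$. For (b), take $\lambda=kp_j$, so that $u=y^2/2$ by 2.5(a) with $\eta=0$. The binomial probability is exactly

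$$P\{N_j=r\}=\psi(r,\lambda)\,\frac{\psi(k-r,k-\lambda)}{\psi(k,k)}.$$

The fraction tends to one by (2.9), because $\lambda=o(k)$ and $(r-\lambda)^2\sim a^2=o(k)$. $\square$

**LEMMA 2.11.** *Under (2.8),*

$$\liminf P\{N_i<r\text{ for all }i\ne j\mid N_j=r\}\ge\exp\{-e^{-t}\}.$$

*Proof.* Take $\eta=n^{1/8}/\sqrt k$ in Lemma 2.5; by (2.3), $a\eta\to0$. Let the $Y_i$ be independent Poisson variables with means $lq_i=(1+\eta)kp_i$. We first prove the bound for these variables.

From $r$ onward, the ratio of each probability $\psi(\nu+1,lq_i)$ to the preceding one is at most $lq_i/r$. By 2.5(b),

$$1-lq_i/r\ge(r-l-l/a)/r\sim a/l=d.$$

Summing a geometric series gives $P\{Y_i\ge r\}\le(1+o(1))\,\psi(r,lq_i)/d$, uniformly in $i$. Since $q\le e^{q-1}$, for every $q\ge0$

$$\psi(r,lq)=\psi(r,l)\,q^re^{l(1-q)}\le\psi(r,l)\,q\,e^{-c(1-q)},\qquad\text{where } c=r-l-1\sim a.$$

Now 2.10(a) shows that, uniformly over all integers $i$,

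$$P\{Y_i\ge r\}\le(1+o(1))\,\frac{e^{-t}}{\sqrt{2\pi}}\;hq_ie^{-c(1-q_i)}.$$

These bounds are uniformly $O(h)$ by 2.5(b), and their sum tends to $e^{-t}$ by 2.5(c). By independence,

$$\liminf P\{Y_i<r\text{ for all }i\ne j\}\ge\exp\{-e^{-t}\}. \tag{2.12}$$

To return to the $N_i$, drop $\nu$ balls independently into the boxes $i\ne j$, with probabilities $p_i/(1-p_j)$. Let $g(\nu)$ be the chance that every box gets fewer than $r$ balls. The function $g$ is nonincreasing, and the conditional probability in the lemma is $g(k-r)$. Let $T=\sum_{i\ne j}Y_i$. Given $T=\nu$, the $Y_i$ with $i\ne j$ are distributed like the counts just described. Hence

$$P\{Y_i<r\text{ for all }i\ne j\}=E\{g(T)\}\le g(k-r)+P\{T<k-r\}.$$

The variable $T$ is Poisson with mean $(1+\eta)k-lq_j$. For large $n$ this lies between $k-r+\eta k$ and $2k$, because $lq_j<r$. By Chebyshev's inequality,

$$P\{T<k-r\}\le2k/(\eta k)^2=2n^{-1/4}\to0.$$

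The lemma now follows from (2.12). $\square$

*Proof of Theorem 1.6.* For all integers $j$ and $r$, define $f_n$ on the rectangle $[y_j,y_j+h)\times[t_r,t_r+d)$ to be the constant

$$\frac1{hd}\,P\{N_j=r,\text{ and }N_i<r\text{ for all }i\ne j\}.$$

The rectangles partition the plane. The events are disjoint, and their union is the event that the maximum is attained only once. In particular, $\iint f_n\le1$.

Fix $(y,t)$. The indices of the rectangle containing this point satisfy (2.8). So 2.10(b) and 2.11 give

$$\liminf f_n(y,t)\ge f(y,t)=\frac{e^{-y^2/2}}{\sqrt{2\pi}}\cdot e^{-t}\exp\{-e^{-t}\}.$$

By Fatou's lemma, $\liminf\iint_Bf_n\ge\iint_Bf$ for every Borel set $B$. But $f$ is a probability density, so the same inequality for the complement of $B$ forces

$$\iint_Bf_n\longrightarrow\iint_Bf.$$

Taking $B$ to be the whole plane proves uniqueness. Taking $B$ to be a quadrant, and recalling that $h,d\to0$, shows that $(y_{L_n},t_{M_n})$ converges in law, with the continuous limiting distribution function $\Phi(y)\exp\{-e^{-t}\}$.

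It remains to change the scales. By (2.2), $h\sim\rho\sqrt{2\log(1/\varepsilon_n)}\,\varepsilon_n$. The inequality $(M_n-l)/\sqrt l<w_n(x)$ is the same as $t_{M_n}<b(w_n(x)-b)$. Since $w_n(x)^2-b^2=x+2\log2\rho$ and $b\to\infty$,

$$b(w_n(x)-b)\to\tfrac12x+\log2\rho.$$

At this value of $t$, we have $e^{-t}=e^{-x/2}/(2\rho)$. $\square$

## 3. When the fourth moment may be infinite

This section is not needed for Theorem 1.6. Diaconis and Freedman [2, §1] mention calculations suggesting that the theorem can fail with only three moments. The next result shows that any such failure is due to the centering. Let $j_n$ be any index which maximizes $p_j$, and put $l^*=kp_{j_n}$.

**THEOREM 3.1.** *Assume (1.1), (1.3) and $E\{X_1^2\}<\infty$. Then the conclusions of Theorem 1.6 hold with $n\mu$ replaced by $j_n$ and $l$ by $l^*$. The quantities $\rho$, $\varepsilon_n$ and $w_n$ are unchanged.*

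*Proof.* Make the same replacements throughout §2. It is enough to show that $l^*\sim l$, which preserves (2.2–3), and that (2.6) holds in its new form. The rest of §2 then applies as written.

We use the Fourier proof of the local limit theorem [6, §49], carrying two derivatives along. Let $\chi$ be the characteristic function of $X_1-\mu$. Define the real functions

$$F_n(z)=\frac1{\sqrt{2\pi}}\int_{-\pi s}^{\pi s}\chi(u/s)^n\,e^{-\sqrt{-1}\,uz}\,du,\qquad G(z)=e^{-z^2/2}.$$

By the inversion formula, $F_n((i-n\mu)/s)=s\sqrt{2\pi}\,p_i$. Since the span is 1 and $0<\sigma^2<\infty$, there is a $\delta>0$ with $|\chi(u)|\le e^{-\delta u^2}$ for $|u|\le\pi$. Also $\chi(u/s)^n\to e^{-u^2/2}$. By dominated convergence, $F_n\to G$ and $F_n''\to G''$, uniformly on the line. It follows that $\zeta_n=(j_n-n\mu)/s\to0$, and that $l^*/l=F_n(\zeta_n)\to1$.

Let $H_n(z)=F_n(\zeta_n+z)/F_n(\zeta_n)$. Again $H_n\to G$ and $H_n''\to G''$ uniformly. By the choice of $j_n$, we have $H_n(\pm1/s)\le H_n(0)=1$. So $H_n'$ vanishes somewhere in $(-1/s,1/s)$, and $H_n'(0)=O(1/s)$. Use Taylor's formula for $|z|\le1$, and uniform convergence for $|z|>1$. This gives, uniformly in $z$,

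$$H_n(z)-G(z)=O\big(\min(|z|,1)/s\big)+o\big(\min(z^2,1)\big).$$

At $z=(i-j_n)/s=y_i/\sqrt a$, the value of $H_n$ is $kp_i/l^*$, and $a$ times the right side is $O(hv_i)+o(v_i^2)$. This proves the new form of (2.6). $\square$

## References

1. C. W. Anderson, S. G. Coles and J. Hüsler, *Maxima of Poisson-like variables and related triangular arrays*, Ann. Appl. Probab., **7** (1997), 953–971.
2. P. Diaconis and D. Freedman, *On the mode of an empirical histogram for sums*, Pacific J. Math., **100** (1982), 373–385.
3. B. Eisenberg, G. Stengle and G. Strang, *The asymptotic probability of a tie for first place*, Ann. Appl. Probab., **3** (1993), 731–745.
4. D. Freedman, *On the maximum of scaled multinomial variables*, Pacific J. Math., **100** (1982), 329–358.
5. A. Gnedin, S. Janson and Y. Malinovsky, *Maximal counts in the stopped occupancy problem*, arXiv:2506.20411, 2025.
6. B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, Cambridge, Mass., 1954.
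7. V. F. Kolchin, B. A. Sevast'yanov and V. P. Chistyakov, *Random Allocations*, Wiley, New York, 1978.
8. M. Mitzenmacher and E. Upfal, *Probability and Computing*, Cambridge University Press, 2005.
9. A. Ottolini, *Oscillations for order statistics of some discrete processes*, arXiv:2010.09071, 2020.
10. V. V. Petrov, *Sums of Independent Random Variables*, Springer, New York, 1975.
11. H. Scheffé, *A useful convergence theorem for probability distributions*, Ann. Math. Statist., **18** (1947), 434–438.
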